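# Matrix Positive Quadratic Functions: A Short Proof of a Theorem of Camino, Helton, Skelton and Ye

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric noncommutative function which is quadratic in some of its variables can be written as $V^TMV$, with a border vector $V$ and a coefficient matrix $M$. Camino, Helton, Skelton and Ye showed that the function is matrix positive on a domain exactly when $M$ is, provided that the domain has their Openness Property and the border has block linearly independent coefficients. We give a short proof. A block substitution, used earlier by Jury, Klep, Mancuso, McCullough and Pascoe, supplies vectors on which $M$ is nonnegative. These vectors form a subspace, and linear independence makes its orthogonal complement zero.

The proof covers rational coefficients and both symmetric and nonsymmetric variables. For square matrices nothing more is assumed. For rectangular matrices we assume that the domain has points in enough sizes. This is tacit in the original proof, and we show that the statement fails without it.

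**Mathematics Subject Classification.** Primary 47A63; Secondary 15A39, 14P99.

**Keywords.** Noncommutative rational function, Matrix convexity, Border vector, Direct sum.

## 1. Introduction

Design problems in systems engineering often lead to inequalities between rational expressions in matrices, and numerical methods for them are most dependable where the expressions are convex. The algorithm of [CHSY03] finds a region of convexity symbolically. It writes the Hessian as
$$\mathcal Q(Z)[H]=V(Z)[H]^T\,M(Z)\,V(Z)[H]$$
and reads inequalities off a triangular factorization of $M$. Clearly $M\ge 0$ implies $\mathcal Q\ge0$. The main theorem of that paper, [CHSY03, Theorems 8.2 and 8.3], is the converse, for domains with the Openness Property and borders with block linearly independent coefficients. Our purpose is to prove it simply. For rectangular matrices we make explicit one condition on sizes, discussed in Section 3.3.

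### 1.1. The Idea Behind the Proof

The entries of the border have the form $H_iL^i_j(Z)$. At a single point $Z$, the vectors $V(Z)[H]x$ need not fill the space on which $M(Z)$ acts. There are two obstacles: the vectors $L^i_j(Z)x$ may be dependent, and the $H_i$ may be constrained, for instance to be symmetric.

We therefore fix $Z$ and evaluate $\mathcal Q$ at $Z\oplus W$ in an off-diagonal direction. This shows that $M(Z)$ is nonnegative on every *test vector*
$$\big(K_iL^i_j(W)x\big)_{i,j},$$
where $W$ is any point of the domain and the matrices $K_i$ are unconstrained. If $W$, $x$ and the $K_i$ all vary, a sum of test vectors is again a test vector. A nonzero vector orthogonal to all of them would give a linear relation among the $L^i_j$. So every vector is a test vector.

### 1.2. Earlier Proofs

The proof in [CHSY03, Sections 9 and 10] confronts both obstacles. It shows that pointwise linear dependence implies linear dependence, and it computes the codimension of the range of the border for three kinds of variables. This bounds the number of negative eigenvalues of $M$, and direct sums then reduce the bound to zero. The codimension method is used for polynomials in [HHLM08], and [HKM13] is a streamlined account of the polynomial case. The step on linear dependence has algebraic proofs, due to Brešar and Klep [BK13] for polynomials and to Volčič [Vol18] for rational functions.

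The closest work, and the simplest earlier argument known to us, is that of Jury, Klep, Mancuso, McCullough and Pascoe [JKMMP22, Proposition 2.8]. It treats the partial Hessian of a rational function given by a minimal symmetric realization, in hermitian variables, on a set containing a free open set with scalar points. It already avoids codimensions. For each size, it selects a "dominating" pair by a maximality argument (Lemma 2.9 there). It applies this selection to an auxiliary family of rational functions, in which the directions are adjoined as new variables (Lemma 2.10). The resulting point is then used in an off-diagonal substitution. For a block substitution of a similar kind, see also [PT19].

Our Lemma 4.2 is the substitution of [JKMMP22], extended to nonsymmetric and rectangular directions. The additivity and the rank one test in our Lemma 4.1 also have counterparts in the proof of their Lemma 2.9. The simplification is that no special point has to be found. Letting the second point and the off-diagonal block vary together removes both the selection of a dominating pair and the auxiliary family. The argument then applies to an arbitrary border, and the theorem on pointwise linear dependence becomes a consequence instead of an ingredient.

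### 1.3. An Example

**Example 1.1.** Let $\Gamma(X)=X^3$ on the domain $X=X^T>0$. Its Hessian is $V^TMV$ with
$$V=\begin{pmatrix}H\\ HX\end{pmatrix},\qquad M=2\begin{pmatrix}X&I\\ I&0\end{pmatrix}.$$
At the scalar point $X=1$, the vector $w=(1,-1)^T$ gives $w^TMw=-2$. The points $W=1$ and $W=2$ supply the test vectors $(1,1)^T$ and $(1,2)^T$, and $w=3(1,1)^T-2(1,2)^T$. Accordingly put
$$X=\begin{pmatrix}1&0&0\\0&1&0\\0&0&2\end{pmatrix},\qquad H=\begin{pmatrix}0&3&-2\\3&0&0\\-2&0&0\end{pmatrix},\qquad y=\begin{pmatrix}0\\1\\1\end{pmatrix}.$$
Then $Hy=(1,0,0)^T$ and $HXy=(-1,0,0)^T$, so $y^TV^TMVy=-2$. A negative direction of $M$ has become a negative direction of the Hessian. □

### 1.4. Notation and Layout

Scalars are real, and $A\ge0$ means that $A$ is positive semidefinite. The letters $Z$, $W$, $H$ denote tuples, either of indeterminates or of matrices. The direct sum of $k$ copies of $Z$ is $Z^{\oplus k}$.

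Part I contains the definitions and statements. In Part II, Section 4 gives the main argument and Section 5 completes the proofs. Section 6 records some by-products. No result from the papers cited above is used in the proofs.

# Part I. The Setting and the Theorems

## 2. Key Definitions

### 2.1. Evaluation on Matrices

A **size** $\Delta$ lists the row and column dimensions of all the variables, including the directions $H_i$, so that the formulas under discussion make sense. In the **square setting** we admit only sizes in which all dimensions are equal. In the **rectangular setting** we admit all compatible sizes. Sizes are added and ordered ($\succeq$) coordinatewise.

Let $\mathcal M_\Delta$ be the vector space of tuples $Z$ of size $\Delta$, with symmetric matrices substituted for symmetric variables. Direct sums of tuples are formed entry by entry.

A **noncommutative rational function** is given by an expression built from variables and scalars by sums, products, transposes and inverses. It is defined at a tuple if all the inverses exist there, and it must be defined at some tuple. It is zero if all its matrix values are zero. Induction on the expression $f$, with Cramer's rule for inverses, gives two facts.

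**(F1)** If $f$ is defined at $Z$ and at $W$, then it is defined at $Z\oplus W$, and $f(Z\oplus W)=f(Z)\oplus f(W)$.

**(F2)** The subset of $\mathcal M_\Delta$ where $f$ is defined has the form $\{p\ne0\}$ for a polynomial $p$. Hence it is either empty or open and dense. On it, the entries of $f$ are polynomials divided by powers of $p$.

### 2.2. Quadratic Functions and Their Borders

List the direction variables together with their transposes as $H_i$, $i\in\mathcal I$, and define $i^*$ by
$$H_{i^*}=H_i^T. \tag{2.1}$$
Thus $i^*=i$ exactly when $H_i$ is a symmetric variable. A **direction** is a tuple of matrices satisfying (2.1). We consider
$$\mathcal Q(Z)[H]=V(Z)[H]^TM(Z)V(Z)[H], \tag{2.2}$$
where $M$ is a symmetric matrix of rational functions and $V$ is the column with entries
$$H_iL^i_j(Z),\qquad i\in\mathcal I,\quad 1\le j\le \ell_i .$$
The $L^i_j$ are rational functions. We allow $\ell_i=0$, so this notation includes the mixed, pure and symmetric parts of the border in [CHSY03, (7.5)].

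**Definition 2.1 (Block Linear Independence).** The border is **independent on a set** $\mathcal D$ if, for each $i$, no nontrivial real linear combination of $L^i_1,\dots,L^i_{\ell_i}$ vanishes at every tuple of $\mathcal D$. It has **block linearly independent coefficients** if no such combination is the zero function.

Each statement below involves finitely many rational functions of $Z$, such as the $L^i_j$ and the entries of $M$. A tuple is **regular** if all of them are defined at it.

### 2.3. Domains

A **Symbolic Inequality Domain** $\mathcal G$ is a finite list of conditions $\rho(Z)\ge0$ or $\rho(Z)>0$, with $\rho$ symmetric and rational. Let $\mathcal M_\Delta(\mathcal G)$ be the set of tuples of size $\Delta$ which satisfy them. By (F1), a direct sum of such tuples again satisfies them.

**Definition 2.2 (Openness Property).** The domain $\mathcal G$ has the Openness Property from $\Delta_0$ on if, for every $\Delta\succeq\Delta_0$, the interior of $\mathcal M_\Delta(\mathcal G)$ is dense in $\mathcal M_\Delta(\mathcal G)$.

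**Definition 2.3 (Size Condition).** A size $\Delta\succeq\Delta_0$ is **good** if $\mathcal M_\Delta(\mathcal G)$ is nonempty and $\mathcal M_\Delta$ contains a regular tuple. The Size Condition holds if every size $\Delta$ has a good multiple $k\Delta$.

## 3. Theorems on Convexity and Positivity

Both theorems use the following hypotheses.

- **(i)** The Symbolic Inequality Domain $\mathcal G$ has the Openness Property from $\Delta_0$ on.
- **(ii)** The border $V$ has block linearly independent coefficients.
- **(iii)** The setting is square, or the Size Condition holds.

### 3.1. Main Result on Convexity

For a symmetric rational function $\Gamma$ of $Z=(A,X)$, the Hessian in $X$ is
$$\mathcal H\Gamma(Z)[H]=\frac{d^2}{dt^2}\Gamma(A,X+tH)\Big|_{t=0}.$$
Matrix convexity of $\Gamma$ in $X$ means positivity of this Hessian.

**Theorem 3.1** (cf. [CHSY03, Theorem 8.2]).

**Assumptions:** *The Hessian $\mathcal H\Gamma$ is written in the form (2.2), and $\Pi M\Pi^T=\Lambda D\Lambda^T$. Here $\Pi$ is a permutation, $\Lambda$ is lower triangular with identities on its diagonal, $D$ is diagonal, and all entries are rational. Regularity refers also to $\Gamma$, $\Lambda$ and $D$. Hypotheses (i)–(iii) hold.*

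**Conclusion:** *Statements (a) and (b) are equivalent.*

- **(a)** *For all $\Delta\succeq\Delta_0$, all regular $Z\in\mathcal M_\Delta(\mathcal G)$ and all directions $H$, we have $\mathcal H\Gamma(Z)[H]\ge0$.*
- **(b)** *For all $\Delta\succeq\Delta_0$, we have $D(Z)\ge0$ at each $Z$ in the closure of $\mathcal M_\Delta(\mathcal G)$ where $D$ is defined.*

The "nice" Hessians of [CHSY03, Definition 8.1] have such a factorization by definition.

### 3.2. Main Result on Quadratic Functions

**Theorem 3.2** (cf. [CHSY03, Theorem 8.3]).

**Assumptions:** *The function $\mathcal Q$ has the form (2.2), and hypotheses (i)–(iii) hold.*

**Conclusion:** *Statements (a) and (b) are equivalent.*

- **(a)** *For all $\Delta\succeq\Delta_0$, all regular $Z\in\mathcal M_\Delta(\mathcal G)$ and all directions $H$, we have $\mathcal Q(Z)[H]\ge0$.*
- **(b)** *For all $\Delta\succeq\Delta_0$, we have $M(Z)\ge0$ at each $Z$ in the closure of $\mathcal M_\Delta(\mathcal G)$ where $M$ is defined.*

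*When they hold, (b) is true without the restriction $\Delta\succeq\Delta_0$.*

### 3.3. The Role of the Size Condition

Hypothesis (iii) is not displayed in [CHSY03], but the proof there uses more. Its Lemma 10.8 pads a point of the domain with zero blocks and evaluates the functions at the result, treated as a point of the domain. This presupposes that all large sizes are good, which implies the Size Condition. In the rectangular setting some such assumption is unavoidable.

**Example 3.3.** Let $Z_1,Z_2$ be $m\times n$ variables, and put $B=(Z_1\ \ Z_2)$ and $S=BB^T$. Define $\mathcal G$ by
$$Z_1^TS^{-1}Z_1\ge I,\qquad Z_2^TS^{-1}Z_2\ge I.$$
Where $S$ is invertible, $P=B^TS^{-1}B$ is an orthogonal projection of rank $m$ on $\mathbb R^{2n}$. The constraints give $\operatorname{tr}P\ge2n$, so they hold exactly when $P=I$, that is, when $B$ is square and invertible. Thus every $\mathcal M_\Delta(\mathcal G)$ is open.

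The function $L=Z_1^TS^{-1}Z_2$ is an off-diagonal block of $P$, so it vanishes on the domain. It is not zero, since $L(1,1)=1/2$. With $V=HL$ and $M=-I$, hypotheses (i) and (ii) and statement (a) of Theorem 3.2 hold, while (b) fails. □

# Part II. Proofs

## 4. Test Vectors for a Quadratic Function

In this section $\mathcal D$ is any nonempty set of regular tuples which is closed under direct sums.

Fix positive integers $m_i$, and let $\mathcal E$ be the Euclidean space of vectors $w=(w^i_j)$ with $w^i_j\in\mathbb R^{m_i}$. Call $w\in\mathcal E$ a **test vector** if
$$w^i_j=K_iL^i_j(W)x\qquad\text{for all } i,j, \tag{4.1}$$
for some $W\in\mathcal D$ of any size, some vector $x$, and some matrices $K_i$ with $m_i$ rows. No relation among the $K_i$ is imposed.

**Lemma 4.1.** *The test vectors form a subspace $\mathcal T$ of $\mathcal E$. If the border is independent on $\mathcal D$, then $\mathcal T=\mathcal E$.*

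*Proof.* Scaling $x$ scales $w$. Sums of test vectors are test vectors because, by (F1),
$$K_iL^i_j(W)x+K_i'L^i_j(W')x'=\begin{pmatrix}K_i&K_i'\end{pmatrix}L^i_j(W\oplus W')\begin{pmatrix}x\\x'\end{pmatrix}.$$

Let $u\perp\mathcal T$. Fix $i$ and $a\in\mathbb R^{m_i}$. In (4.1) take $K_i=ab^T$ and let the other $K$'s be zero. Then
$$b^T\Big(\sum_j (a^Tu^i_j)\,L^i_j(W)\Big)x=0\qquad\text{for all } W\in\mathcal D \text{ and all } b,\ x. \tag{4.2}$$
Independence gives $a^Tu^i_j=0$ for all $j$. Since $i$ and $a$ were arbitrary, $u=0$. □

**Lemma 4.2.** *Suppose that $\mathcal Q\ge0$ on $\mathcal D$ in all directions. Let $Z\in\mathcal D$, and let $m_i$ be the number of rows of $H_i$ at the size of $Z$, so that $M(Z)$ acts on $\mathcal E$. Then $w^TM(Z)w\ge0$ for every test vector $w$.*

*Proof.* Write $w$ as in (4.1). At the point $Z\oplus W\in\mathcal D$ take
$$H_i=\begin{pmatrix}0&K_i\\K_{i^*}^T&0\end{pmatrix},\qquad y=\begin{pmatrix}0\\x\end{pmatrix}.$$
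Then $H_i^T=H_{i^*}$, so $H$ is a direction. By (F1),
$$H_iL^i_j(Z\oplus W)\,y=H_i\begin{pmatrix}0\\L^i_j(W)x\end{pmatrix}=\begin{pmatrix}w^i_j\\0\end{pmatrix}.$$
Each entry of $M(Z\oplus W)$ is block diagonal, and its first block is the corresponding entry of $M(Z)$. Therefore
$$w^TM(Z)w=y^T\mathcal Q(Z\oplus W)[H]\,y\ge0. \qquad\square$$

**Proposition 4.3.** *If the border is independent on $\mathcal D$, then $\mathcal Q\ge0$ on $\mathcal D$ in all directions if and only if $M\ge0$ on $\mathcal D$.*

*Proof.* Lemmas 4.1 and 4.2 give "only if", and (2.2) gives "if". □

## 5. Passing to Symbolic Inequality Domains

### 5.1. The Use of Openness

Assume (i) and (iii). If no tuple satisfies $\mathcal G$, both theorems are vacuous, so suppose that some tuple does.

The Size Condition then holds in the square setting too. Indeed, choose a size at which $\mathcal G$ has a point and, for each of the finitely many functions involved, a size at which it is defined somewhere. By (F1) and (F2), every large common multiple of these sizes is good.

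From now on let
$$\mathcal D=\{Z:\ Z\text{ is regular and } Z\in\mathcal M_\Delta(\mathcal G)\text{ for some }\Delta\succeq\Delta_0\}. \tag{5.1}$$
This set is closed under direct sums by (F1).

**Lemma 5.1.** *The set $\mathcal D$ is nonempty, and the following hold.*

1. *A rational function $f$ which is defined and vanishes on $\mathcal D$ is zero.*
2. *Let $F$ be a symmetric matrix of rational functions which is defined and positive semidefinite on $\mathcal D$. For every size $\Delta$, we have $F(Z)\ge0$ at each $Z$ in the closure of $\mathcal M_\Delta(\mathcal G)$ where $F$ is defined.*

*Proof.* Given a size $\Delta$, choose $k$ so that $k\Delta$ is good. Let $U\subseteq\mathcal D$ be the set of regular tuples in the interior of $\mathcal M_{k\Delta}(\mathcal G)$. By (F2), the regular tuples are open and dense in $\mathcal M_{k\Delta}$. Hence $U$ is open and, by (i), dense in $\mathcal M_{k\Delta}(\mathcal G)$. In particular $U$ is nonempty.

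(1) Let $f$ be defined at $Z\in\mathcal M_\Delta$. On $\mathcal M_{k\Delta}$ the entries of $f$ are ordinary rational functions which vanish on the open set $U$. So they vanish wherever $f$ is defined. Thus $f(Z)^{\oplus k}=f(Z^{\oplus k})=0$.

(2) The tuple $Z^{\oplus k}$ lies in the closure of $\mathcal M_{k\Delta}(\mathcal G)$, hence in that of $U$. By continuity $F(Z^{\oplus k})\ge0$. By (F1), $F(Z)$ is a principal submatrix of this matrix. □

### 5.2. Proofs of Theorems 3.2 and 3.1

*Proof of Theorem 3.2.* By (ii) and Lemma 5.1(1), the border is independent on $\mathcal D$. By Proposition 4.3, statement (a) is equivalent to $M\ge0$ on $\mathcal D$. This is implied by (b). Conversely, it implies (b) in every size by Lemma 5.1(2). □

*Proof of Theorem 3.1.* As above, (a) is equivalent to $M\ge0$ on $\mathcal D$. For $Z\in\mathcal D$ the matrix $\Lambda(Z)$ is invertible, so $M(Z)\ge0$ if and only if $D(Z)\ge0$. By Lemma 5.1(2), positivity of $D$ on $\mathcal D$ is equivalent to (b). □

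## 6. Further Consequences

### 6.1. Linear Dependence of Symbolic Functions

The theorem on linear dependence used in the original proof follows from Lemma 4.1.

**Corollary 6.1** (cf. [CHSY03, Theorem 10.10]). *Let $L_1,\dots,L_\ell$ be rational functions of the same shape. Let $\mathcal G$ be a nonempty domain satisfying (i) and (iii), and let $\mathcal D$ be as in (5.1). If the vectors $L_1(W)x,\dots,L_\ell(W)x$ are linearly dependent for all $W\in\mathcal D$ and all $x$, then the functions $L_1,\dots,L_\ell$ are linearly dependent.*

*Proof.* Otherwise they are independent on $\mathcal D$, by Lemma 5.1(1). Apply Lemma 4.1 to this one block, with $m=\ell$. It gives $W$, $x$ and $K$ such that the vectors $KL_j(W)x$ are the standard basis of $\mathbb R^\ell$. Then the vectors $L_j(W)x$ are independent, a contradiction. □

### 6.2. Thin Domains and Dependent Borders

Section 4 also gives an exact criterion when (i)–(iii) are all dropped. It applies, for example, to the domains with equality constraints set aside in [CHSY03, Remark 6.1].

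**Proposition 6.2.** *Let $\mathcal D$ be any nonempty set of regular tuples closed under direct sums, and put*
$$R_i=\Big\{\lambda\in\mathbb R^{\ell_i}:\ \sum_j\lambda_jL^i_j(W)=0\text{ for all }W\in\mathcal D\Big\}.$$
*Then $\mathcal Q\ge0$ on $\mathcal D$ in all directions if and only if $w^TM(Z)w\ge0$ for all $Z\in\mathcal D$ and all $w$ such that*
$$\sum_j\lambda_jw^i_j=0\qquad\text{for all } i\in\mathcal I,\ \lambda\in R_i. \tag{6.1}$$

*Proof.* Every vector $V(Z)[H]x$ satisfies (6.1), which proves "if".

For "only if", by Lemma 4.2 it suffices to show that each $w$ satisfying (6.1) is a test vector. Let $u\perp\mathcal T$. By (4.2), the vector $(a^Tu^i_j)_j$ lies in $R_i$ for every $a\in\mathbb R^{m_i}$. Letting $a$ run through the standard basis, we get
$$u^Tw=\sum_i\sum_a a^T\Big(\sum_j(a^Tu^i_j)\,w^i_j\Big)=0.$$
Hence $w\in\mathcal T^{\perp\perp}=\mathcal T$. □

### 6.3. Two Remarks on the Statement

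**Remark 6.3 (Tuples which are not regular).** Suppose that $\mathcal Q$ is also given by a second expression, whose coefficients we count among the functions involved. This expression may be defined at a point $Z$ of the domain which is not regular. Statement (a) extends to such points. With $k$ and $U$ as in the proof of Lemma 5.1, we have $\mathcal Q(Z')[H^{\oplus k}]\ge0$ for $Z'\in U$, and we let $Z'\to Z^{\oplus k}$.

**Remark 6.4 (One large size).** Suppose that the setting is square, or that all large sizes are good. Then in both theorems (a) and (b) are also equivalent at each single good size $\Delta$ which is large enough.

If (a) holds in all sizes $\Delta\succeq\Delta_0$, both statements are true. Otherwise $\mathcal Q(Y)[H]\not\ge0$ for some $H$ and some $Y$, of size $\Delta'$ say, in the set $\mathcal D$ of (5.1). Both statements then fail at $Y\oplus Y'$ for every $Y'\in\mathcal D$. So both fail at size $\Delta$ whenever $\Delta-\Delta'$ is good.

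This covers all large good $\Delta$. That is clear if all large sizes are good. In the square setting the good sizes are closed under addition, and so include all large multiples of their greatest common divisor.
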